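# A Short Proof of Identifiability for Partially Observed Linear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adams, Hansen and Zhang [1] showed that a linear causal model with latent variables is identified by its mixing matrix under three conditions: the bottleneck condition, strong non-redundancy, and bottleneck faithfulness. Their proof reconstructs the graph layer by layer. We prove the same theorem from one lemma and a count of nonzero entries, with no induction over layers. The argument also excludes competing models with cycles. For completeness, we add proofs of the two companion theorems of [1], which the main proof does not use.

## 1 Setup and notation

We use the framework of [1]. Superscripts select columns of a matrix, subscripts select rows, and $\|\cdot\|_0$ counts nonzero entries. A *generalized permutation matrix* has exactly one nonzero entry in each row and each column.

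The variables are indexed by $\mathcal V=\{1,\dots,p\}$. Those in $\mathcal X\subseteq\mathcal V$ are observed, and the rest are latent. They satisfy $\mathbf V=\mathbf F\mathbf V+\varepsilon$. The graph of $\mathbf F$, which has an edge $i\to j$ when $F^i_j\neq0$, is acyclic, and $\mathrm{Ch}(i)$ is the set of children of $i$. Put

$$\mathbf H=\mathbf I-\mathbf F,\qquad \mathbf M=\mathbf H^{-1}=\mathbf I+\mathbf F+\dots+\mathbf F^{p-1}.$$

The observed vector is $\mathbf X=\mathbf M_{\mathcal X}\varepsilon$. The entry $M^j_k$ is the total weight of the paths from $j$ to $k$, where the weight of a path is the product of its edge weights. Paths are directed and may have length zero. For a competing adjacency matrix $\hat{\mathbf F}$, we define $\hat{\mathbf H}$ and $\hat{\mathbf M}$ in the same way.

**Identification:** Let $\mathcal M$ be the set of matrices $\mathbf M_{\mathcal X}\mathbf Q$ with $\mathbf Q$ a generalized permutation matrix. We say that $\hat{\mathbf F}$ *generates* $\mathcal M$ if $\hat{\mathbf M}_{\mathcal X}\in\mathcal M$.

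Relabeling and rescaling the latent variables turns $\mathbf F$ into $\mathbf T^{-1}\mathbf F\mathbf T$, where $\mathbf T$ is a generalized permutation matrix with $\mathbf T_{\mathcal X}=\mathbf I_{\mathcal X}$. Such a *trivial variant* has as many edges as $\mathbf F$. Its observed mixing matrix is $\mathbf M_{\mathcal X}\mathbf T$, so it generates $\mathcal M$. The matrix $\mathbf F$ is *identified up to trivialities* if its trivial variants are exactly the sparsest adjacency matrices that generate $\mathcal M$.

**The three conditions:** A set $B$ is a *bottleneck* from $J$ to $K$ if every path from $J$ to $K$ meets $B$, possibly at an endpoint. It is *minimal* if no bottleneck from $J$ to $K$ has fewer elements.

1. *Bottleneck condition.* For each $i$, the only minimal bottleneck from $\mathrm{Ch}(i)$ to $\mathcal X$ is $\mathrm{Ch}(i)$.
2. *Strong non-redundancy.* If $\ell$ is latent and $i\ne\ell$, then $\mathrm{Ch}(\ell)\not\subseteq\mathrm{Ch}(i)\cup\{i\}$.
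3. *Bottleneck faithfulness.* If $B$ is a minimal bottleneck from $J\subseteq\mathcal V$ to $K\subseteq\mathcal X$, then $\mathrm{Rank}(\mathbf M^J_K)=|B|$.

We need one standard fact about paths, which also appears in [1, Propositions 1 and 3].

**Proposition 1.** *If $B$ is a bottleneck from $J$ to $K$, where $J,K\subseteq\mathcal V$, then $\mathbf M^J_K=\mathbf M^B_K\mathbf R$ for some matrix $\mathbf R$. In particular, $\mathrm{Rank}(\mathbf M^J_K)\le|B|$.*

*Proof.* Let $R^j_b$ be the total weight of the paths from $j$ to $b$ that meet $B$ only at $b$. Splitting each path from $j\in J$ to $k\in K$ at its first vertex in $B$ gives $M^j_k=\sum_{b\in B}M^b_kR^j_b$. □

## 2 The main theorem and its proof

**Theorem 1** (Sufficiency; [1, Theorem 3]). *Under Conditions 1–3, $\mathbf F$ is identified up to trivialities.*

The only earlier proof we know is the original one. Its key step [1, Lemma 2] finds the children of a variable as the sparsest solution of a linear system, with the search restricted to non-ancestors of that variable. This restriction requires a causal order, which is recovered recursively by a four-part test [1, Lemma 3]. Two further lemmas match columns to observed variables and recover the weights.

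Among later works, Yang et al. [2] weaken the faithfulness assumption for a more restricted class of latent structures. Dai et al. [3] characterize when two graphs, possibly cyclic, give the same family of distributions. Theorem 1 instead compares one weighted graph with all its competitors, whose weights need not be faithful.

We replace the restriction to non-ancestors by the requirement that one coordinate be nonzero. A determinant then supplies this requirement for all variables at once, so no order has to be recovered.

Three ingredients are borrowed. The use of non-redundancy in Lemma 1 is the idea of [1, Proposition 6]. Matching columns through a nonzero term of a determinant, and then counting supports, is a familiar device in sparsity-based identification [4, 5]. The last step of Section 2.2 is the row-permutation argument of Shimizu et al. [6]. All three are argued in full below.

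### 2.1 Lemma 1 and its proof

Shifting the noise by a vector $w$ shifts the variables by $\mathbf Mw$. The choice $w=\mathbf H^i$ moves variable $i$ and cancels the effect at each of its children. The lemma says that, up to scale, this is the unique sparsest way to move $i$ while holding every other observed variable fixed.

**Lemma 1.** *Assume Conditions 1–3. Let $i\in\mathcal V$ and $K=\mathcal X-\{i\}$, and suppose that $w\in\mathbb R^p$ satisfies*

$$\mathbf M_Kw=0,\qquad \mathbf M_iw\neq0.$$

*Then $\|w\|_0\ge\|\mathbf H^i\|_0$, with equality only if $w$ is a multiple of $\mathbf H^i$.*

*Proof.* Let $J$ be the support of $w$, and let $C=\mathrm{Ch}(i)\cup\{i\}$ be the support of $\mathbf H^i$. Take a minimal bottleneck $B$ from $J$ to $K$. The nonzero vector $w_J$ lies in the kernel of $\mathbf M^J_K$, so bottleneck faithfulness gives

$$|B|=\mathrm{Rank}(\mathbf M^J_K)\le|J|-1. \tag{1}$$

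Some path from $J$ to $i$ avoids $B$. Otherwise $B$ would be a bottleneck from $J$ to $K\cup\{i\}$, and by Proposition 1, adding the row $\mathbf M^J_i$ to $\mathbf M^J_K$ would not raise the rank. Then $\mathbf M_Kw=0$ would force $\mathbf M_iw=0$.

By acyclicity, any path from a child of $i$ to $\mathcal X$ ends in $K$. Appending it to the path just found gives a path from $J$ to $K$, so the appended part must meet $B$. Thus $B$ is a bottleneck from $\mathrm{Ch}(i)$ to $\mathcal X$. By (1) and the bottleneck condition,

$$|J|\ \ge\ |B|+1\ \ge\ |\mathrm{Ch}(i)|+1\ =\ |C|.$$

Now suppose $|J|=|C|$. Then $|B|=|\mathrm{Ch}(i)|$, so the bottleneck condition gives $B=\mathrm{Ch}(i)$. By strong non-redundancy, every latent vertex outside $C$ has a child outside $C$. From any vertex outside $C$ we can therefore follow edges, staying outside $C$, until we reach an observed vertex. This path ends in $K$ and avoids $B$, so it cannot start in $J$. Hence $J\subseteq C$, and so $J=C$.

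The kernel of $\mathbf M^C_K$ now has dimension $|C|-|B|=1$. It contains $w_C$, and it contains $\mathbf H^i_C$ because $\mathbf M_K\mathbf H^i=\mathbf I^i_K=0$. So $w$ is a multiple of $\mathbf H^i$. □

### 2.2 Proof of Theorem 1

Let $\hat{\mathbf F}$ generate $\mathcal M$, say $\hat{\mathbf M}_{\mathcal X}=\mathbf M_{\mathcal X}\mathbf Q$. We must show that $\|\hat{\mathbf F}\|_0\ge\|\mathbf F\|_0$, with equality only for trivial variants of $\mathbf F$. Define

$$\mathbf W=\mathbf Q\hat{\mathbf H},\qquad \mathbf A=\mathbf M\mathbf W.$$

Then $\mathbf A$ is invertible, and $\mathbf A_{\mathcal X}=\hat{\mathbf M}_{\mathcal X}\hat{\mathbf H}=\mathbf I_{\mathcal X}$.

Some term in the expansion of $\det\mathbf A$ is nonzero, so there is a permutation matrix $\mathbf P$ for which $\mathbf A\mathbf P$ has no zero on its diagonal. Since $\mathbf A_{\mathcal X}=\mathbf I_{\mathcal X}$, this permutation fixes every observed index. Relabel the latent variables of the competitor by replacing $\hat{\mathbf F}$ with $\mathbf P^{-1}\hat{\mathbf F}\mathbf P$. This replaces $\mathbf Q,\mathbf W,\mathbf A$ with $\mathbf Q\mathbf P,\mathbf W\mathbf P,\mathbf A\mathbf P$, so we may assume that $A^i_i\ne0$ for all $i$.

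The vector $\mathbf M\mathbf W^i=\mathbf A^i$ is now nonzero at $i$ and zero on $\mathcal X-\{i\}$. Lemma 1 therefore applies to every column of $\mathbf W$, and summing over the columns gives

$$p+\|\hat{\mathbf F}\|_0=\|\mathbf W\|_0\ \ge\ \|\mathbf H\|_0=p+\|\mathbf F\|_0.$$

If equality holds, each $\mathbf W^i$ is a multiple of $\mathbf H^i$, so $\mathbf A=\mathbf H^{-1}\mathbf W$ is diagonal. Let $\pi(i)$ be the row of the nonzero entry of $\mathbf Q^i$. Comparing entries in $\mathbf Q\hat{\mathbf H}=\mathbf H\mathbf A$, and using $\hat H^i_i=1$, we find

$$0\neq Q^i_{\pi(i)}=H^i_{\pi(i)}A^i_i. \tag{2}$$

So the permutation $\pi$ sends each vertex to itself or to one of its children. As the graph of $\mathbf F$ is acyclic, $\pi$ is the identity, and (2) gives $\mathbf Q=\mathbf A$. Therefore $\hat{\mathbf F}=\mathbf A^{-1}\mathbf F\mathbf A$, with $\mathbf A$ diagonal and $\mathbf A_{\mathcal X}=\mathbf I_{\mathcal X}$. This is a trivial variant of $\mathbf F$. □

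**Remark:** Apart from generating $\mathcal M$, the competitor only needed a zero diagonal and an invertible $\mathbf I-\hat{\mathbf F}$. Thus Theorem 1 remains true when competitors may have cycles. The argument does not produce the layerwise reconstruction procedure of [1], which the theorem does not require.

## 3 The companion theorems and their proofs

### 3.1 Necessity of the graphical conditions

The alternative models below are essentially those of [1], written in the notation of Section 2.2. We state explicitly that different noise terms have different directions in $\mathbf M_{\mathcal X}$. Some such convention is needed when $p$ is fixed: a single edge from a latent vertex to an observed vertex is identified in the sense of Section 1, yet violates Condition 2.

**Theorem 2** (Necessity; [1, Theorem 2]). *Let the columns of $\mathbf M_{\mathcal X}$ be nonzero and pairwise non-proportional. If Condition 1 or Condition 2 fails, then $\mathbf F$ is not identified up to trivialities.*

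*Proof.* It suffices to find an acyclic $\hat{\mathbf F}$ with no more edges than $\mathbf F$, and a generalized permutation matrix $\mathbf Q$, such that $\mathbf A=\mathbf M\mathbf Q\hat{\mathbf H}$ satisfies $\mathbf A_{\mathcal X}=\mathbf I_{\mathcal X}$ and $\mathbf A\ne\mathbf Q$. The first property says that $\hat{\mathbf M}_{\mathcal X}=\mathbf M_{\mathcal X}\mathbf Q$. If $\hat{\mathbf F}$ were a trivial variant $\mathbf T^{-1}\mathbf F\mathbf T$, then $\mathbf M_{\mathcal X}\mathbf T=\mathbf M_{\mathcal X}\mathbf Q$. The hypothesis on the columns would give $\mathbf T=\mathbf Q$, and hence $\mathbf A=\mathbf Q$.

**Bottleneck condition:** Suppose some minimal bottleneck $B$ from $\mathrm{Ch}(i)$ to $\mathcal X$ differs from $\mathrm{Ch}(i)$. By minimality, $B$ consists of proper descendants of $i$, and $|B|\le|\mathrm{Ch}(i)|$. By Proposition 1, $\mathbf M_{\mathcal X}\mathbf F^i=\mathbf M_{\mathcal X}f$ for some $f$ supported in $B$. Here $f\ne\mathbf F^i$, because $B$ omits a child of $i$. Obtain $\hat{\mathbf F}$ by replacing the column $\mathbf F^i$ with $f$, and take $\mathbf Q=\mathbf I$.

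**Strong non-redundancy:** Suppose $\ell$ is latent, $j\ne\ell$, and $\mathrm{Ch}(\ell)\subseteq\mathrm{Ch}(j)\cup\{j\}$. Since $\mathbf M^\ell_{\mathcal X}\neq0$, we can choose $k\in\mathrm{Ch}(\ell)$, and we take $k=j$ if possible. Obtain $\mathbf W$ from $\mathbf H$ by replacing column $j$ with

$$\mathbf H^j-c\,\mathbf H^\ell,\qquad c=H^j_k/H^\ell_k\ne0.$$

This column loses its entry in row $k$ and can gain one only in row $\ell$, so $\|\mathbf W\|_0\le\|\mathbf H\|_0$. The matrix $\mathbf A=\mathbf M\mathbf W$ is the identity with one extra entry $-c$ in the latent row $\ell$. Hence $\mathbf A_{\mathcal X}=\mathbf I_{\mathcal X}$, and $\mathbf A$ is not a generalized permutation matrix. It remains to write $\mathbf W=\mathbf Q\hat{\mathbf H}$ with $\hat{\mathbf F}$ acyclic.

- If $k\ne j$, then $\mathbf W$ has unit diagonal, and we take $\mathbf Q=\mathbf I$. The only possible new edge is $j\to\ell$. It creates no cycle, because a path from $\ell$ to $j$ in the original graph would pass through $\mathrm{Ch}(\ell)\subseteq\mathrm{Ch}(j)$, contradicting acyclicity.
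- If $k=j$, then $W^j_\ell=-c$ and $W^\ell_j=H^\ell_j$ are nonzero. Obtain $\hat{\mathbf H}$ by exchanging rows $\ell$ and $j$ of $\mathbf W$ and rescaling them to give a unit diagonal. Neither $\ell$ nor $j$ gains a child, and the edges from other vertices into $\ell$ and $j$ exchange their targets. Every child of $\ell$ is $j$ or a child of $j$, so the original graph has a topological order with $\ell$ immediately before $j$. This order is also valid for the new graph. □

### 3.2 Identification of the mixing matrix from heterogeneous domains

The proof of the next result in [1] uses rank bounds for Khatri–Rao products. It is enough to locate the rank-one matrices in the span of the covariances, a standard approach to uniqueness of tensor decompositions [7]. We use Sylvester's inequality: if $\mathbf Y$ has $s$ columns and $\mathbf Z$ has $s$ rows, then $\mathrm{Rank}(\mathbf Y\mathbf Z)\ge\mathrm{Rank}(\mathbf Y)+\mathrm{Rank}(\mathbf Z)-s$.

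**Theorem 3** (Heterogeneous noise; [1, Theorem 1]). *Let $n=|\mathcal X|$ and $p\le2n-2$, and suppose every $n$ columns of $\mathbf M_{\mathcal X}$ are linearly independent. Suppose the noise terms are uncorrelated in each of $T$ domains, and the $p\times T$ matrix of their variances $\sigma^2_{ti}$ has rank $p$. If an $n\times p$ mixing matrix $\tilde{\mathbf M}_{\mathcal X}$ with uncorrelated noise gives the same covariance in each domain, then $\tilde{\mathbf M}_{\mathcal X}\in\mathcal M$.*

*Proof.* Write $m_i$ and $\tilde m_i$ for the columns of the two mixing matrices. If $q\in\mathbb R^p$ has $s$ nonzero entries, then Sylvester's inequality, applied to the corresponding $s$ columns, gives

$$\mathrm{Rank}\Big(\sum_i q_i\,m_im_i^\top\Big)\ \ge\ 2\min(s,n)-s\ \ge\ \min(s,2).$$

So the matrices $m_im_i^\top$ form a basis of a $p$-dimensional space $U$, and every rank-one element of $U$ is a multiple of one of them.

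The covariances $\sum_i\sigma^2_{ti}m_im_i^\top$ span $U$, since the variance matrix has rank $p$. They also lie in the span of the $p$ matrices $\tilde m_i\tilde m_i^\top$, which must therefore form a basis of $U$. These matrices have rank one, so they are nonzero multiples of distinct matrices $m_jm_j^\top$. Hence the $\tilde m_i$ are the $m_j$, permuted and rescaled. □
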